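# Arithmetic limits to joint dimensioning and admission control of many-server systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $M/M/s$ queue with linear revenues and costs, in which the load and an integer admission threshold are chosen together by maximizing the Quality-and-Efficiency-Driven (QED) expansion of the revenue up to order $j$. For a fixed admission policy, and under regularity assumptions, the error in the scaled load is known to be $O(s^{-(j+1)/2})$. We determine how far this bound extends to the joint problem. Let the rejection penalty vary while its sum with the service fee stays fixed. The bound then holds for almost every penalty if and only if $j\notin\{1,2\}$. For $j\ge3$ it still fails on a dense set of Hausdorff dimension $3/(j+1)$. Wherever it fails, the error is of order $s^{-1/2}$ for infinitely many $s$. We also obtain a sharp bound on the revenue gap. Finally, for almost every penalty, a rounded square-root formula needs exactly four terms to give the optimal threshold for all large $s$.

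## 1 Introduction

A system with $s$ servers operates in the QED regime when its load is $\lambda=s-\gamma\sqrt s$ and $s$ is large [6]. Asymptotic dimensioning replaces the revenue of such a system by its QED limit and optimizes the limit. Borst et al. [2] found that the resulting prescriptions are very accurate, and Janssen et al. [8] explained this with refined approximations. Randhawa [12] showed that the loss in the objective is of smaller order than the approximation error, because the objective is flat near its optimizer.

Sanders, Borst, Janssen and van Leeuwaarden [14] treated refinements of every order. For a fixed admission policy, and under smoothness and concavity assumptions, they proved that the maximizer $\gamma_{j,s}$ of the expansion of order $j$ satisfies
$$
|\gamma_{j,s}-\gamma_s^{\rm opt}|=O(s^{-(j+1)/2}).\tag{1}
$$
For linear costs, their bound on the lost revenue is $O(s^{-j/2})$. They then proposed to optimize the load and an admission threshold jointly. They solved the limiting problem numerically, but did not bound its optimality gaps.

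Koçağa et al. [9] proved leading-order optimality for a related joint staffing and outsourcing problem. For a fixed load, Sanders et al. [13] observed numerically that the rounded QED threshold is exact for most system sizes. We know of no lower bounds for higher-order prescriptions in the joint problem.

We determine these gaps for the linear revenue model of [14]. The answer depends on arithmetic properties of the costs. With the rejection penalty $d$ as parameter, and the sum of fee and penalty fixed, it reads as follows.

| Order | Penalties for which (1) fails | Sizes $s\le S$ with a wrong threshold, for almost every $d$ |
|---|---|---|
| $j=0$ | none | $\asymp S$ |
| $j=1$ | all but countably many | $\asymp\sqrt S$ |
| $j=2$ | almost all | $\asymp\log S$ |
| $j\ge3$ | a dense set of dimension $3/(j+1)$ | bounded |

The optimal threshold is the integer part of a real number $T_s$, which the expansion of order $j$ locates to within $O(s^{-j/2})$. If an integer falls inside this error, the threshold is wrong and $\gamma$ moves by order $s^{-1/2}$. One expects this to happen infinitely often when $\sum_s s^{-j/2}$ diverges. Brink [3] used such a heuristic to conjecture an exact four-term formula for the birthday problem.

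Two steps make the heuristic rigorous here. We prove a counting theorem in the borderline case $j=2$, and we show that the error coefficients do not vanish identically at any order. The main result is Theorem 1. Section 4 extends the lower bounds to other prescriptions.

## 2 Model description

### 2.1 Service systems with threshold control and revenues

Customers arrive at $s$ servers as a Poisson process of rate $\lambda=s-\gamma\sqrt s>0$. Service times are exponential with mean one. There are $\tau\in\mathbb N_0$ waiting places, and arrivals that find the system full are rejected. A service earns $a>0$ and a rejection costs $d>0$. We choose the monetary unit so that waiting costs one per customer per unit time.

Put $h=a+d$, and let $I_s$ and $Q_s$ be the mean numbers of idle servers and waiting customers. As in [14, §2.1], the stationary revenue rate is
$$
R_s(\gamma,\tau)=as+d\gamma\sqrt s-hI_s-Q_s .
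$$
Throughout, $h>0$ is arbitrary but fixed, and $d$ ranges over $(0,h)$. Implied constants may depend on $h$, $d$ and $j$. We write $x^\pm=\max\{\pm x,0\}$, and $\phi,\Phi$ for the standard normal density and distribution function.

### 2.2 QED scaling and refinements

Put $\varepsilon=s^{-1/2}$, $\rho=1-\gamma\varepsilon$ and $\eta=(\tau+\frac12)\varepsilon$, so that $\tau=\lfloor\eta\sqrt s\rfloor$. The stationary distribution gives
$$
R_s=as+\sqrt s\,\bigl(d\gamma-G(\gamma,\eta,\varepsilon)\bigr),\qquad G=\frac{h(\rho+\gamma B)+W}{B+F},\tag{2}
$$
where
$$
B=\varepsilon\sum_{k=0}^s\frac{s!\,\lambda^{k-s}}{k!}=\rho\int_0^\infty\exp\Bigl(\gamma x-\int_0^x\frac{y\,\mathrm dy}{1+\varepsilon y}\Bigr)\mathrm dx,\tag{3}
$$
$$
F=\varepsilon\sum_{n=1}^{\tau}\rho^n=\frac{\rho-\rho^{\tau+1}}{\gamma},\qquad W=\varepsilon^2\sum_{n=1}^{\tau}n\rho^n=-\rho\,\partial_\gamma F .
$$
The integral in (3) is the classical representation $B=\varepsilon\lambda\int_0^\infty e^{-\lambda t}(1+t)^s\,\mathrm dt$ with $t=\varepsilon x$.

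With $\tau=\eta/\varepsilon-\frac12$, the right-hand sides define $G$ for real $\eta\ge0$ and small $\varepsilon\ge0$. The singularities of $F$ at $\gamma=0$ and $\varepsilon=0$ are removable. The derivatives of the exponent in (3) are bounded by polynomials in $x$, and the integrand decays exponentially, uniformly for bounded $\gamma$ and small $\varepsilon$. Hence $G$ is smooth up to $\varepsilon=0$, and
$$
G=G^{[j]}+\varepsilon^{j+1}G_{j+1}+O(\varepsilon^{j+2}),\qquad G^{[j]}=\sum_{i=0}^j\varepsilon^iG_i(\gamma,\eta).\tag{4}
$$
This holds locally uniformly and may be differentiated in $\gamma$ and $\eta$. The $G_i$ are analytic. In particular $G_0=\mathbb E[hX^-+X^+]$, where $X$ has density
$$
p(x)\propto e^{-\gamma x-(x^-)^2/2},\qquad x\le\eta .\tag{5}
$$

We also record the effect of one extra waiting place. Let subscripts $\pm$ denote evaluation at $\eta\pm\varepsilon/2$. Then $F_+-F_-=\varepsilon\rho^{\eta/\varepsilon}$ and $W_+-W_-=\eta\varepsilon\rho^{\eta/\varepsilon}$, so
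$$
G_+-G_-=\frac{\varepsilon\rho^{\eta/\varepsilon}}{B+F_+}\,(\eta-G_-).\tag{6}
$$

## 3 Joint revenue maximization

The limiting problem is well posed, as we prove in Appendix A.

**Lemma 1.** *For every $d\in(0,h)$, the function $d\gamma-G_0$ has a unique maximizer $(\gamma_0,\eta_0)$ in $\mathbb R\times[0,\infty)$. It is analytic in $d$, with $\eta_0>0$ and $\eta_0'(d)>0$. At this point the Hessian of $G_0$ is positive definite, $\partial_\eta^2G_0=p_0$ and $\partial_\gamma\partial_\eta G_0=-p_0d$, where $p_0=p(\eta_0)$.*

Let $(\gamma_s^{\rm opt},\tau_s^{\rm opt})$ maximize $R_s$ over all loads and thresholds. Fix a compact neighborhood $\Gamma\subset\mathbb R\times[0,\infty)$ of $(\gamma_0,\eta_0)$. The prescription of order $j$ is
$$
(\gamma_{j,s},\tau_{j,s})\in\arg\max\bigl\{d\gamma-G^{[j]}(\gamma,\eta,\varepsilon):\ \tau\in\mathbb N_0,\ \eta=(\tau+\tfrac12)\varepsilon,\ (\gamma,\eta)\in\Gamma\bigr\}.
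$$
Ties in either problem may be broken arbitrarily. The revenue gap is
$$
\Delta_{j,s}=R_s(\gamma_s^{\rm opt},\tau_s^{\rm opt})-R_s(\gamma_{j,s},\tau_{j,s}).
$$
With all derivatives taken at $(\gamma_0,\eta_0)$, define
$$
\nu=\frac{p_0d}{\partial_\gamma^2G_0}>0,\qquad \sigma=p_0(1-\nu d)>0,\qquad \kappa_j=\frac{\partial_\eta G_{j+1}+\nu\,\partial_\gamma G_{j+1}}{\sigma}.
$$

### 3.1 Optimality gaps

We say that a subset of $(0,h)$ has

- *type 1* if its complement is countable;
- *type 2* if it has full Lebesgue measure;
- *type $j$*, for $j\ge3$, if it contains a dense $G_\delta$ set and has Hausdorff dimension exactly $3/(j+1)$ in every open subinterval. Such a set has measure zero.

**Theorem 1.** *Let $j\ge1$, and let $\mathcal E_j$ be the set of $d$ for which $\tau_{j,s}\ne\tau_s^{\rm opt}$ for infinitely many $s$.*

*(i) The set $\mathcal E_j$ has type $j$.*

*(ii) If $d\notin\mathcal E_j$, then (1) holds and $\Delta_{j,s}=O(s^{-j-1/2})$. If $d\in\mathcal E_j$, then*
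$$
\limsup_{s\to\infty}\sqrt s\,|\gamma_{j,s}-\gamma_s^{\rm opt}|=\nu .
$$

*(iii) For every $d$,*
$$
\limsup_{s\to\infty}s^{(j+1)/2}\Delta_{j,s}\le\sigma|\kappa_j|.
$$
*The set of $d$ for which equality holds and $\kappa_j\neq0$ has type $j$.*

Thus a revenue bound for the joint problem that is valid for every $d$ can improve on the order $s^{-j/2}$ of [14] by a factor $\sqrt s$, and by no more.

**Proof.** We first reduce both optimization problems to rounding.

**Lemma 2.** *For every compact interval $I\subset(0,h)$ there are $\varepsilon_0>0$ and a smooth function $H$ on $I\times[0,\varepsilon_0]$, with Taylor series $\sum_{i\ge0}\eta_i(d)\varepsilon^i$, such that the following holds for $T_s=\sqrt s\,H(d,s^{-1/2})$.*

*(a) For large $s$, uniformly in $d\in I$, the optimal thresholds are the integers in $[T_s-1,T_s]$.*

*(b) For fixed $d$ and $j\ge0$, and large $s$, the thresholds of order $j$ are the integers in $[T_{j,s}-1,T_{j,s}]$, where*
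$$
T_{j,s}=T_s+\kappa_j\varepsilon^j+O(\varepsilon^{j+1}).\tag{7}
$$

*(c) With $n$ ranging over $\min\{\tau_{j,s},\tau_s^{\rm opt}\}<n\le\max\{\tau_{j,s},\tau_s^{\rm opt}\}$,*
$$
\gamma_{j,s}-\gamma_s^{\rm opt}=(\nu+o(1))\,\varepsilon\,(\tau_{j,s}-\tau_s^{\rm opt})+O(\varepsilon^{j+1}),\tag{8}
$$
$$
\Delta_{j,s}=(\sigma+o(1))\,\varepsilon\sum_n|n-T_s|+O(\varepsilon^{2j+1}).\tag{9}
$$

*Proof.* Since $I_s\ge(s-\lambda)^+$, we have $G-d\gamma\ge a\gamma^++d\gamma^-$. Any decision at least as good as $(\gamma_0,\lfloor\eta_0\sqrt s\rfloor)$ therefore has bounded $\gamma$ and bounded $G$. By (6), the value of $G$ at threshold $\tau\ge1$ is a strict convex combination of $\tau\varepsilon$ and its value at $\tau-1$. A decision with $\tau\varepsilon>G$ is thus improved by lowering $\tau$.

Exact maximizers therefore exist, and their coordinates $(\gamma,\eta)$ stay in a compact set. By (4) and Lemma 1 they converge to $(\gamma_0,\eta_0)$. This also holds along any sequence of penalties tending to $d$, so the convergence is uniform on $I$. The maximizers of order $j$ converge to the same point.

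Choose a rectangle $U_1\times U_2\subset\Gamma$ around $(\gamma_0,\eta_0)$ on which $G_0$ has a positive definite Hessian. Take $U_2$ so short that $\partial_\gamma G_0-d$ has opposite signs at the two ends of $U_1$ for all $\eta\in U_2$. Both properties persist for $G$ and $G^{[j]}$ when $\varepsilon$ is small. Let $\hat\gamma(\eta,\varepsilon)\in U_1$ solve $\partial_\gamma G=d$, and put
$$
V(\eta,\varepsilon)=G(\hat\gamma,\eta,\varepsilon)-d\hat\gamma,\qquad D(\eta,\varepsilon)=\int_{-1/2}^{1/2}\partial_\eta V(\eta+v\varepsilon,\varepsilon)\,\mathrm dv .\tag{10}
$$
Then $\partial_\eta V=\partial_\eta G(\hat\gamma,\eta,\varepsilon)$ and $\partial_\eta D>0$. At $(\eta_0,0)$ we have $\partial_\eta\hat\gamma=\nu$, $D=0$ and $\partial_\eta D=\sigma$. The implicit function theorem gives a smooth root $\eta=H(d,\varepsilon)$ of $D$. By uniqueness, these local roots combine to one function on $I$.

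Raising the threshold from $n-1$ to $n$, with $\gamma=\hat\gamma$ in both cases, changes the revenue by $-D(n\varepsilon,\varepsilon)$. This has the sign of $T_s-n$, which proves (a). Moreover,
$$
D(n\varepsilon,\varepsilon)=(\sigma+o(1))\,\varepsilon\,(n-T_s)\qquad\text{if }n-T_s=O(1).\tag{11}
$$

Repeat the construction with $G^{[j]}$. For $\eta=\eta_0+O(\varepsilon)$, expansion (4) gives
$$
\hat\gamma^{[j]}-\hat\gamma=\varepsilon^{j+1}\frac{\partial_\gamma G_{j+1}}{\partial_\gamma^2G_0}+O(\varepsilon^{j+2}),\qquad D^{[j]}-D=-\sigma\kappa_j\varepsilon^{j+1}+O(\varepsilon^{j+2}).
$$
The second relation proves (b). The first, together with $\partial_\eta\hat\gamma\to\nu$, proves (8).

At a given threshold, using $\hat\gamma^{[j]}$ instead of the stationary point $\hat\gamma$ loses $O(\sqrt s\,\varepsilon^{2j+2})$. This is the flatness argument of [12]. Adding the losses (11) proves (9). ∎

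The next lemma is proved in Appendix B.

**Lemma 3.** *The functions $\kappa_j$ and $\eta_j$, $j\ge0$, are analytic on $(0,h)$, and each has only isolated zeros. Moreover, $\eta_1$ is not an affine function of $\eta_0^2$.*

We now study how close $T_s$ comes to an integer. For a bounded interval $J$, let
$$
\mathcal S_j(J)=\{s:\ s^{j/2}(n-T_s)\in J\text{ for some }n\in\mathbb Z\}.
$$

**Lemma 4.** *For $j=1$ and all but countably many $d$, and for $j=2$ and almost every $d$, every bounded interval $J$ satisfies*
$$
\#\bigl(\mathcal S_j(J)\cap[1,S]\bigr)=(|J|+o(1))\sum_{s\le S}s^{-j/2}.
$$

*Proof.* Regard $T_s$ as a function of real $s$. Its derivative is asymptotic to $\eta_0/(2\sqrt s)$. For large $n$, let $\Sigma_n$ be the value of $s$ at which $T_s=n$.

By Lemma 1 we may use $t=\eta_0^{-2}$ as parameter instead of $d$. With $x=1/n$, the equation $T_s=n$ reads $\varepsilon=xH(d,\varepsilon)$. It has a smooth solution $\varepsilon=\eta_0x(1+\eta_1x+\cdots)$. Therefore $\Sigma_n=n^2A(t,1/n)$, with $A$ smooth and
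$$
A(t,0)=t,\qquad \beta(t):=\partial_xA(t,0)=-2\eta_1/\eta_0^2 .
$$
Consider pairs $(s,n)$ for which either side of the next relation is bounded. They satisfy $n\sim\eta_0\sqrt s$, and the mean value theorem gives
$$
s^{j/2}(n-T_s)=\bigl(\tfrac12\eta_0^{2-j}+o(1)\bigr)\,n^{j-1}(\Sigma_n-s).
$$
For large $s$, at most one $n$ puts the left side in $J$. After slightly enlarging or shrinking $J$, it thus suffices to count integer pairs with $n\le(\eta_0+o(1))\sqrt S$ and $n^{j-1}(\Sigma_n-s)\in2\eta_0^{j-2}J$.

Let $j=1$ and let $t$ be irrational. Then $\Sigma_n=tn^2+\beta n+\text{const}+o(1)$ is equidistributed modulo one by Weyl's theorem [10]. The count is $(2|J|+o(1))\sqrt S$.

Let $j=2$. By Lemma 3, $\beta$ is analytic and not affine, so $\beta''$ has isolated zeros. Apply Theorem 4 of Appendix C on countably many compact intervals that cover the remaining values of $t$. For almost every $t$, the count is $(2|J|+o(1))\log\sqrt S$. ∎

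Let $\mathcal W_j$ be the set of $d$ for which $\mathcal S_j(J)$ is infinite for every nonempty bounded open interval $J$. Let $\mathcal U_j\supset\mathcal W_j$ be the set of $d$ for which it is infinite for some such $J$.

**Lemma 5.** *For every $j\ge1$, both $\mathcal W_j$ and $\mathcal U_j$ have type $j$.*

*Proof.* Lemma 4 covers $j\le2$. Let $j\ge3$, put $\alpha=3/(j+1)$, and fix a compact interval $I\subset(0,h)$. On $I$ we have $\partial_dT_s\asymp\sqrt s$ for large $s$.

For given $s$ and $J$, the $d\in I$ with $s\in\mathcal S_j(J)$ lie in $O(\sqrt s)$ intervals of length $O(s^{-(j+1)/2})$. The series $\sum_s s^{1/2-\alpha'(j+1)/2}$ converges for $\alpha'>\alpha$. A countable union over $J$ gives $\dim(\mathcal U_j\cap I)\le\alpha$.

For the lower bound we use the following result of Durand [4, Theorems 1 and 2], a companion to the mass transference principle [1].

> Let $x_i\in I$ and $0<r_i\to0$. Suppose that almost every $x\in I$ satisfies $|x-x_i|<r_i^\alpha$ for infinitely many $i$. Then $\{x:|x-x_i|<r_i\text{ for infinitely many }i\}$ has Hausdorff dimension at least $\alpha$, and so has every countable intersection of sets obtained in this way.

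Fix $J$ with midpoint $y$. Let $x_{s,n}\in I$ solve $s^{j/2}(n-T_s(x))=y$ whenever a solution exists. Put $r_s=cs^{-(j+1)/2}$. If $c>0$ is small, then every $d\in I$ with $|d-x_{s,n}|<r_s$ has $s\in\mathcal S_j(J)$.

Every $d\in\mathcal W_2$ in the interior of $I$ has a sequence of pairs $(s,n)$ with $n-T_s(d)=o(1/s)$. Along this sequence, $|d-x_{s,n}|=o(s^{-3/2})=o(r_s^\alpha)$. As $\mathcal W_2$ has full measure, Durand's hypothesis holds. Intersecting over all $J$ with rational endpoints gives $\dim(\mathcal W_j\cap I)\ge\alpha$.

The same approximation shows that the points $x_{s,n}$ with $s\ge S$ are dense in $I$ for every $S$. By Baire's theorem, the intersection is also a dense $G_\delta$ subset of $I$. ∎

We can now finish the proof of Theorem 1. By Lemma 2, every $n$ in the sum (9) lies in the closed interval between $T_s$ and $T_{j,s}$. For large $s$ there is at most one such $n$, since $j\ge1$. Conversely, an integer strictly between $T_s$ and $T_{j,s}$ forces $\tau_{j,s}\ne\tau_s^{\rm opt}$. Hence (7) gives
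$$
\mathcal W_j\setminus\{\kappa_j=0\}\subset\mathcal E_j\subset\mathcal U_j ,
$$
and (i) follows from Lemmas 3 and 5. Part (ii) and the inequality in (iii) follow from (7)–(9).

Let $d\in\mathcal W_j$ with $\kappa_j\ne0$. Choose $J$ strictly between $0$ and $\kappa_j$, and arbitrarily close to $\kappa_j$. Applying (9) along $\mathcal S_j(J)$ gives equality in (iii). Conversely, equality with $\kappa_j\ne0$ implies $d\in\mathcal E_j$, by (ii). The set in (iii) thus lies between the same two sets as $\mathcal E_j$. ∎

For $j=0$, (7) shows that $\tau_{0,s}-\tau_s^{\rm opt}$ is bounded, so (8) gives (1). We obtain the following.

**Corollary 1.** *In the joint problem, (1) holds for every $d$ if and only if $j=0$. It holds for almost every $d$ if and only if $j\notin\{1,2\}$.*

### 3.2 Frequency of wrong thresholds

Let $N_j(S)$ be the number of $s\le S$ with $\tau_{j,s}\ne\tau_s^{\rm opt}$.

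**Corollary 2.** *For almost every $d$, all $\kappa_j$ are nonzero, $N_j(S)$ is bounded for each $j\ge3$, and*
$$
N_0(S)\sim\min\{1,|\kappa_0|\}\,S,\qquad N_1(S)\sim2|\kappa_1|\sqrt S,\qquad N_2(S)\sim|\kappa_2|\log S .
$$

*Proof.* The first two claims follow from Lemma 3 and Theorem 1(i). For $j=1,2$, apply Lemma 4 to intervals slightly larger and slightly smaller than the one between $0$ and $\kappa_j$. For $j=0$, use instead that $T_s=\eta_0\sqrt s+\eta_1+o(1)$ is equidistributed modulo one, by Fejér's theorem [10]. ∎

## 4 Other approaches to asymptotic dimensioning

### 4.1 Refined dimensioning

Refined dimensioning [8], [14, §4.3] adds explicit correction terms to the limiting solution. For the load, the proof of Lemma 2 gives
$$
\gamma_s^{\rm opt}=\gamma_0+\bigl(\text{const}+\nu(\tau_s^{\rm opt}-T_s)\bigr)s^{-1/2}+O(s^{-1}).
$$
Since $T_s$ is equidistributed modulo one, no polynomial in $s^{-1/2}$ approximates $\gamma_s^{\rm opt}$ to within $o(s^{-1/2})$. The load must be adapted to the threshold, so the question is whether a formula
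$$
\lfloor\varphi_s\rfloor,\qquad \varphi_s=c_0\sqrt s+c_1+\frac{c_2}{\sqrt s}+\dots+\frac{c_j}{s^{(j-1)/2}},\tag{12}
$$
can deliver the threshold. We allow the real constants $c_i$ to depend on the costs in any way.

**Theorem 2.** *Let $j\ge1$. The set of $d$ for which no formula (12) gives an optimal threshold for all large $s$ has type $j$. In particular, for almost every $d$, four terms suffice and three do not. On a dense $G_\delta$ set of $d$, no finite number of terms suffices.*

*Proof.* If $d\notin\mathcal U_j$, take $c_i=\eta_i$. Then $\varphi_s-T_s=O(s^{-j/2})$, which is eventually smaller than the distance from $T_s$ to $\mathbb Z$. So $\lfloor\varphi_s\rfloor=\lfloor T_s\rfloor$ is optimal.

Let $d\in\mathcal W_j$ with $\eta_{j+1}(d)\ne0$. For every choice of constants, $s^{j/2}(\varphi_s-T_s)$ has a nonzero limit in $[-\infty,\infty]$. For infinitely many $s$, an integer therefore lies strictly between $T_s$ and $\varphi_s$. For these $s$ we have $\lfloor\varphi_s\rfloor\notin[T_s-1,T_s]$.

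Lemmas 3 and 5 now give the type. Intersecting the sets for $j\ge3$ gives the last claim. ∎

### 4.2 Arbitrary prescriptions

The lower bounds also apply, in a worst-case sense, to any method that uses only $s$ and the expansion up to order $j$. Compare the system with penalty $d$ to the system with penalty $d_s=d+s^{-(j+1)/2}$ and the same $h$. Their scaled objectives $d\gamma-G$ and $d_s\gamma-G$ agree up to order $j$, so such a method makes the same decisions in both.

**Theorem 3.** *Let $j\ge1$ and $d\in\mathcal W_j$, which is a set of type $j$. Let $(\gamma_s,\tau_s)$ be any sequence of decisions. In at least one of the two systems, $\limsup_s\sqrt s\,|\gamma_s-\gamma_s^{\rm opt}|\ge\nu/2$. In at least one of them, the revenue gap is not $o(s^{-(j+1)/2})$.*

*Proof.* We have $T_s(d_s)-T_s(d)\sim\eta_0'(d)s^{-j/2}$. For infinitely many $s$, an integer $n$ lies in the middle third of $[T_s(d),T_s(d_s)]$. The optimal thresholds are then $n-1$ and $n$, and the optimal values of $\gamma$ differ by $(\nu+o(1))s^{-1/2}$. This proves the first claim.

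For these $s$, the threshold $\tau_s$ is wrong in at least one system. If the decision lies in $U_1\times U_2$, then (11) and the monotonicity of $D$ give a loss of at least $(\sigma\eta_0'(d)/3+o(1))s^{-(j+1)/2}$ in that system. Otherwise, the compactness argument in Lemma 2 gives a loss of at least a constant times $\sqrt s$. ∎

## A The limiting problem

We prove Lemma 1. Differentiation gives
$$
\partial_\eta G_0=p(\eta)(\eta-G_0).\tag{13}
$$
Let $Z$ be the integral of the weight in (5) over $x\le\eta$. The product $Z\cdot(\eta-G_0)$ is negative at $\eta=0$. Its $\eta$-derivative is $Z$, which is positive and increasing. It therefore has a unique zero $\eta=g(\gamma)>0$, and $g$ is analytic. This threshold equation is of the kind found in [9, 13].

By (13), $g(\gamma)=\min_\eta G_0(\gamma,\eta)$. Integrating $p'=(x^--\gamma)p$ gives $\mathbb EX^-=\gamma+p(\eta)$, so $g(\gamma)>h\gamma^+$.

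**Strict convexity of $g$.** We show that $g''>0$ using monotone transport, in the spirit of displacement convexity [11]. Fix $\gamma$, let $\eta=g(\gamma)$, and define
$$
u(x)=\frac1{p(x)}\int_{-\infty}^x(\eta-hy^--y^+)\,p(y)\,\mathrm dy .
$$
Then $u'+(x^--\gamma)u+hx^-+x^+=\eta$ and $u(\eta)=u'(\eta)=0$. Differentiating gives $(pu')'=-mp$, where $m=-(h+u)$ for $x<0$ and $m=1$ for $x>0$. Hence $u'>0$ on $[0,\eta)$. For $x\le0$, direct integration gives
$$
u(x)=-h+(\eta-h\gamma)\,\frac{\Phi(x+\gamma)}{\phi(x+\gamma)} .
$$
So $u'>0$ and $h+u>0$ on $(-\infty,\eta)$, and both functions are bounded.

Let $\tilde p$ be the density (5) for $(\tilde\gamma,g(\tilde\gamma))$. Let $\theta$ be the increasing $C^1$ map for which $\theta(X)$ has density $\tilde p$. Near $-\infty$, the function $\Phi(\theta(x)+\tilde\gamma)$ is a constant multiple of $\Phi(x+\gamma)$. Thus $\theta(x)-x\to0$ and $\theta'(x)\to1$ as $x\to-\infty$, and the boundary terms below vanish.

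Integrating the derivative of $\tilde p\cdot(u\circ\theta^{-1})$ gives $\mathbb E[u'/\theta'+(\theta^--\tilde\gamma)u]=0$, with all functions evaluated at $X$. Therefore
$$
g(\tilde\gamma)+\tilde\gamma\,\mathbb Eu=\mathbb E\bigl[(h+u)\theta^-+\theta^++u'/\theta'\bigr].
$$
The function $y\mapsto(h+u(x))y^-+y^+$ is convex, with slope $m(x)$ at $y=x$. Integration by parts gives $\mathbb E[m\,(\theta-X)]=\mathbb E[u'(\theta'-1)]$. Subtracting the case $\tilde\gamma=\gamma$, we obtain
$$
g(\tilde\gamma)-g(\gamma)+(\tilde\gamma-\gamma)\,\mathbb Eu\ \ge\ \mathbb E\bigl[u'(\theta'-1)^2/\theta'\bigr]\ge0 .
$$
Hence $g'(\gamma)=-\mathbb Eu$. Put $\xi=\partial_{\tilde\gamma}\theta|_{\tilde\gamma=\gamma}$ on $(0,\eta)$. Fatou's lemma gives $g''(\gamma)\ge2\int_0^\eta p\,u'\,(\xi')^2\,\mathrm dx$.

Where $x$ and $\theta(x)$ are positive, $\log\theta'=\tilde\gamma\theta-\gamma x+C(\tilde\gamma)$. It follows that $\xi'=x+\gamma\xi+\text{const}$. So $\xi'$ does not vanish identically, and $g''(\gamma)>0$.

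**The optimizer.** The function $g(\gamma)-d\gamma$ tends to infinity as $|\gamma|\to\infty$. Its unique minimizer solves $g'(\gamma_0)=d$ and is analytic in $d$. Then $\eta_0=g(\gamma_0)$ and $\eta_0'(d)=d/g''(\gamma_0)>0$.

At this point $\partial_\gamma G_0=d$, and (13) gives the two stated second derivatives. Differentiating $g'(\gamma)=\partial_\gamma G_0(\gamma,g(\gamma))$ gives $\partial_\gamma^2G_0=g''+p_0d^2$. The Hessian thus has determinant $p_0g''>0$. ∎

## B Higher-order terms in the asymptotic expansions

We prove Lemma 3. Implicit differentiation expresses $\eta_j$ and $\kappa_j$ as polynomials in $1/\sigma$, $1/\partial_\gamma^2G_0$ and derivatives of the $G_i$ at $(\gamma_0,\eta_0)$. They are therefore analytic, and it suffices to examine them as $d\uparrow h$.

Use $z=\gamma_0$ as parameter. We have $hz<g(z)\le G_0(z,0)=hz+h\phi(z)/\Phi(z)$ and $g''>0$. Hence $d=g'(z)\uparrow h$ as $z\to\infty$.

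Replace every function of $(\gamma,\eta,\varepsilon)$ by its formal Taylor series at $(z,g(z),0)$. Call a series *tame* if each coefficient is $O(z^C)$ for some $C$. Write $P\equiv Q$ if each coefficient of $P-Q$ is $O(z^{-C})$ for every $C$.

Tameness, and the relation $\equiv$ between tame series, are preserved by sums, products, differentiation and substitution. They are also preserved by division and by solving an implicit equation, provided the constant term, respectively the linear coefficient, tends to one. Indeed, each resulting coefficient is a polynomial in finitely many given coefficients and the reciprocal of that term.

**The cost function.** The exponent in (3) is $\gamma x-x^2/2+\varepsilon x^3/3-\varepsilon^2x^4/4+\cdots$. Expand in $\varepsilon$ and extend each integral to $\mathbb R$, which adds a tame series. Gaussian integration gives
$$
\phi(z)B\equiv\frac{\phi(z)}{\phi(\gamma)}\sum_{i\ge0}b_i(\gamma)\varepsilon^i .\tag{14}
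$$
Here $b_i$ is a polynomial with leading term $(\gamma^3/3)^i/i!$. In particular $b_0=1$, and a direct calculation gives $b_1=\gamma^3/3$.

The series $\rho^{\tau+1}$ is $e^{-zg(z)}$ times a tame series. Hence $F\equiv\rho/\gamma$ and $W\equiv\rho/\gamma^2$. By (2), $G-h\gamma=(h\rho^{\tau+1}+W)/(B+F)$, so
$$
\frac{G-h\gamma}{\phi(z)}\equiv\frac{\phi(\gamma)}{\phi(z)}\sum_{i\ge0}w_i(\gamma)\varepsilon^i,\qquad \sum_i w_i\varepsilon^i=\frac{\rho\,\gamma^{-2}}{\sum_ib_i\varepsilon^i}.\tag{15}
$$
Each $w_i$ is a Laurent polynomial with leading term $\gamma^{-2}(-\gamma^3/3)^i/i!$. The first two are $w_0=\gamma^{-2}$ and $w_1=-\gamma^{-1}-\gamma/3$. With $f_i=(w_i\phi)'$, this gives
$$
f_0'=\frac{\gamma^4+3\gamma^2+6}{\gamma^4}\,\phi,\qquad f_1=\frac{\gamma^4+2\gamma^2+3}{3\gamma^2}\,\phi .\tag{16}
$$

**The coefficients $\kappa_j$.** Put $L(y)=-\log(1-y)/y$ and $\omega(y)=\frac12-(1-y)L'(y)/L(y)$. From $\partial_\eta F=\rho^{\tau+1}L(\gamma\varepsilon)$ and $W=-\rho\,\partial_\gamma F$ we obtain
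$$
\frac{\partial_\eta G}{p_0}=\frac{\rho^{\tau+1}L(\gamma\varepsilon)}{p_0(B+F)}\cdot\bigl(\eta+\varepsilon\,\omega(\gamma\varepsilon)-G\bigr).\tag{17}
$$
Both factors are tame, and the first has constant term one.

Set $(\gamma,\eta)=(z,g(z))$. For $i\ge1$, the coefficient of $\varepsilon^i$ in $\log\rho^{\tau+1}$ is $O(z^{i+2})$. Together with (14), this shows that the coefficient of $\varepsilon^i$ in the first factor is $O(z^{3i})$. In the second factor it is zero for $i=0$, and $O(z^{i-1})$ for $i\ge1$ by (15). Hence $\partial_\eta G_{j+1}/p_0=O(z^{3j})$. Using (15) again,
$$
\frac{\sigma\kappa_j}{p_0}=O(z^{3j})+(h+o(1))\frac{f_{j+1}(z)}{f_0'(z)} .
$$
The last quotient has exact order $z^{3j+2}$. So $\kappa_j\ne0$ for large $z$.

**The coefficients $\eta_j$.** Divide the equation $\partial_\gamma G=d$ by $\phi(z)$ and apply (15). This gives $\hat\gamma\equiv\zeta$, where $\zeta=z+\sum_{i\ge1}\zeta_i(z)\varepsilon^i$ is the formal solution of
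$$
\sum_{i\ge0}f_i(\zeta)\varepsilon^i=f_0(z).\tag{18}
$$
The $\zeta_i$ are rational functions, because all derivatives of the $f_i$ are Laurent polynomials times $\phi$.

Since (17) is tame, we may replace $\hat\gamma$ by $\zeta$ in $\partial_\eta V/p_0$. As $\zeta$ does not depend on $\eta$, (10) becomes
$$
\frac{D}{p_0}\equiv\frac{G_+-G_-}{p_0\,\varepsilon}\bigg|_{\gamma=\zeta}.
$$
By (6) and $G\equiv h\gamma$, we get $D/p_0\equiv P\cdot(\eta-h\zeta)$ for a tame series $P$ with constant term one. Consequently $H\equiv h\zeta$. That is,
$$
\eta_i=h\zeta_i(z)+O(z^{-C})\qquad\text{for every }C.\tag{19}
$$

Let $z_*$ be a complex root of $z^4+3z^2+6$. It is simple and nonzero, and it is not a root of $z^4+2z^2+3$. By (16), $\zeta_1=-f_1/f_0'$ has a simple pole at $z_*$, with residue $e_1\ne0$.

We claim that $\zeta_i=(e_i+o(1))(z-z_*)^{1-2i}$ near $z_*$, with $e_i\neq0$. Suppose that this holds for all indices below some $i\ge2$. The coefficient of $\varepsilon^i$ in (18) reads
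$$
f_0'\,\zeta_i+\tfrac12f_0''\sum_{k=1}^{i-1}\zeta_k\zeta_{i-k}+\cdots=0 .
$$
Each omitted term is a multiple of $f_r^{(q)}\zeta_{i_1}\cdots\zeta_{i_q}$, where $i_1+\dots+i_q=i-r$, and $r\ge1$ or $q\ge3$. Its pole has order at most $2(i-r)-q\le2i-3$. Since $f_0'$ has a simple zero at $z_*$, it follows that $e_i=-\frac12\sum_ke_ke_{i-k}$. By induction, $e_i$ is a positive multiple of $(-1)^{i-1}e_1^i$. This proves the claim.

Thus $\zeta_i$ is a nonzero rational function for every $i\ge1$, and (19) shows that $\eta_i$ does not vanish identically. Finally, if $\eta_1$ were affine in $\eta_0^2$, then (19) would force $\zeta_1$ to be a polynomial. This is impossible because $\zeta_1$ has a pole. ∎

## C A counting theorem

Counting theorems for small fractional parts of $n^2t$ are classical [15], as is the variance method used below [7]. Our sequence has an additional term $n\beta(t)$, which is much larger than the target interval. We control it through the curvature of $\beta$.

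**Theorem 4.** *Let $I$ be a compact interval, and let $A$ be smooth on $I\times[0,x_0]$ with $A(t,0)=t$. Suppose that $\beta=\partial_xA(\cdot,0)$ satisfies $\beta''\ne0$ throughout $I$. Put $\Sigma_n(t)=n^2A(t,1/n)$. Then for almost every $t\in I$ and every bounded interval $J$,*
$$
\#\{n\le N:\ n(\Sigma_n(t)-s)\in J\text{ for some }s\in\mathbb Z\}=(|J|+o(1))\log N .
$$

*Proof.* All indices $m,n$ exceed a large constant. Let $\psi\ge0$ and $\chi\ge0$ be smooth with compact support, the latter in the interior of $I$. Poisson summation gives
$$
Y_n:=\sum_{s\in\mathbb Z}\psi\bigl(n(\Sigma_n-s)\bigr)-\frac{\hat\psi(0)}n=\frac1n\sum_{k\ne0}\hat\psi(k/n)\,e^{2\pi ik\Sigma_n}.
$$
We will show that
$$
\int\chi\Bigl(\sum_{n\le N}Y_n\Bigr)^2\mathrm dt=O(\log N).\tag{20}
$$
The sum over $s$ is bounded. Since $\Sigma_n'\asymp n^2$, it vanishes outside a set of measure $O(1/n)$. Hence $\int\chi Y_n^2\,\mathrm dt=O(1/n)$.

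Now let $m<n$. Put $A_n=A(\cdot,1/n)$, $\delta=m(n-m)/n$ and $M=km^2-ln^2$. Then
$$
k\Sigma_m-l\Sigma_n=MA_n+k\delta\,\beta_{m,n},\qquad \beta_{m,n}=\frac{A_m-A_n}{1/m-1/n}.
$$
As $m\to\infty$, we have $A_n\to t$ and $\beta_{m,n}\to\beta$ with all derivatives, uniformly in $n>m$. In the variable $v=A_n(t)$, the phase is therefore $Mv+k\delta\tilde\beta(v)$, where $\tilde\beta$ has bounded derivatives and $|\tilde\beta''|$ is bounded away from zero.

Van der Corput's second-derivative estimate [5, §2.6] gives
$$
\int\chi\,e^{2\pi i(k\Sigma_m-l\Sigma_n)}\,\mathrm dt=O\bigl(|k\delta|^{-1/2}\bigr).
$$
If $|M|\ge C|k|\delta$ for a suitable constant $C$, two integrations by parts give $O(M^{-2})$ instead. We sum these bounds over $k,l\ne0$, using $|\hat\psi(k/m)\hat\psi(l/n)|\ll(1+|k|/m)^{-4}$.

*Terms with $|M|\ge C|k|\delta$.* For fixed $k$, the numbers $M$ lie in an arithmetic progression with difference $n^2$. These terms contribute
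$$
\ll\sum_{k\ge1}\Bigl(1+\frac km\Bigr)^{-4}\Bigl(\frac1{k^2\delta^2}+\frac1{n^2k\delta}\Bigr)\ll\frac1{\delta^2}\ll\frac1{m^2}+\frac1{(n-m)^2}.
$$

*Terms with $|M|<C|k|\delta$.* Put $K=ln^2/m^2$. Since $\delta\le m$, we have $|k-K|<C|k|/m$. For each $l$, this leaves $O(1+|K|/m)$ values of $k$, all with $|k|\asymp|K|$. The values of $K$ are the nonzero multiples of $n^2/m^2$, so these terms contribute
$$
\ll\frac{m^2}{n^2}\int_0^\infty\Bigl(1+\frac Km\Bigr)^{-3}(K\delta)^{-1/2}\,\mathrm dK\ll\frac{m^2}{n^2}\Bigl(\frac n{n-m}\Bigr)^{1/2}.
$$

Restoring the factor $1/(mn)$, we find
$$
\Bigl|\int\chi Y_mY_n\,\mathrm dt\Bigr|\ll\frac1{nm^3}+\frac1{nm(n-m)^2}+\frac1{n^{3/2}(n-m)^{1/2}} .
$$
The sum over $m<n$ is $O(1/n)$, which proves (20).

Put $N_r=\lceil e^{r^2}\rceil$. By (20), the function $\chi\sum_r\bigl(r^{-2}\sum_{n\le N_r}Y_n\bigr)^2$ is integrable. Almost everywhere on $\{\chi>0\}$ we therefore have
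$$
\sum_{n\le N}\sum_{s\in\mathbb Z}\psi\bigl(n(\Sigma_n-s)\bigr)=\bigl(\hat\psi(0)+o(1)\bigr)\log N
$$
along $N=N_r$. The left side is nondecreasing in $N$, and $\log N_{r+1}\sim\log N_r$. The relation thus holds as $N\to\infty$ without restriction.

Finally, take countably many $\chi$ whose positivity sets cover the interior of $I$, and a countable family of $\psi$ that approximates the indicator of every bounded interval from above and below in $L^1$. This proves the theorem. ∎
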